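# A short proof that optimal mitigation does not rise with prevalence in the SI epidemic with per-case intervention costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is natural to tighten interventions as infections rise. Pugliese Carratelli, Cheng, Parag and Lestas [1] showed that this brings no benefit in the stochastic SI epidemic with recovery and running cost $c_1+c_2iz(u)+c_3i$: the optimal intervention $u$ is non-increasing in the number $i$ of infected individuals. Their proof uses uniformisation and inductions along value iteration. Here we obtain the theorem from one explicit scalar recursion, whose monotonicity takes a line to check. The proof allows all non-negative costs and any finite set of interventions ordered by effect or by cost. The same recursion shows that, in this model, every stationary negative feedback policy is matched or beaten by a constant one. For $c_1=0$ we also prove the monotonicity for the SIR and SEIR epidemics, where it was observed numerically in [1].

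---

An intervention trades a present cost against the future cost of the infections it prevents. When it is paid for per infected individual, both sides of this trade change with prevalence, so it is not obvious how the optimal intervention should respond. Pugliese Carratelli et al. found by computation that it does not increase with prevalence in several stochastic models [1, 2], and proved this for the SI model [1]. Their argument replaces the process by a uniformised discrete-time problem, carries out inductions on the iterates of value iteration, and relies on the convergence of those iterates.

Related results are older. Lefèvre [3] gave conditions for optimal quarantine and care levels to be non-increasing in a birth and death epidemic with discounted costs. The closest work in method is that of Stidham and Weber [4], who proved monotonicity of optimal queue controls by using the fact that a queue descends one level at a time. We borrow this idea. A scalar recursion for cost differences is also used for queues by George and Harrison [5].

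Here we show that the theorem of [1] needs neither uniformisation nor value iteration. After division by $i$, the optimality equation becomes an explicit recursion that starts from zero at full prevalence and has monotone coefficients.

> **Epidemic models box 1**
>
> The population has size $N$, and $s,e,i$ count its susceptible, exposed and infected members. The parameters $\mu,\gamma,\epsilon$ are positive. The intervention $u$ lies in a finite set $\mathcal U\subset\mathbb R$ and multiplies transmission by $h(u)\ge0$. Put $b_i=\mu(N-i)/N$ and $a_s=\mu s/N$.
>
> | Model | Transition | Rate |
> |---|---|---|
> | SI | $i\to i+1$ | $b_i\,i\,h(u)$ |
> | | $i\to i-1$ | $\gamma i$ |
> | SIR | $(s,i)\to(s-1,i+1)$ | $a_s\,i\,h(u)$ |
> | | $(s,i)\to(s,i-1)$ | $\gamma i$ |
> | SEIR | $(s,e,i)\to(s-1,e+1,i)$ | $a_s\,i\,h(u)$ |
> | | $(s,e,i)\to(s,e-1,i+1)$ | $\epsilon e$ |
> | | $(s,e,i)\to(s,e,i-1)$ | $\gamma i$ |
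>
> The names follow [1]. The first model is also known as the SIS epidemic.

A policy may depend in any causal way on the history of the epidemic. It is *stationary* if it depends only on the current state. Its cost from the state $x$ is

$$
C(x)=\mathbb E_x\int_0^\tau g_c(I(t),u(t))\,dt,\qquad g_c(i,u)=c_1+c_2\,i\,z(u)+c_3\,i. \tag{1}
$$

Here $c_1,c_2,c_3\ge0$ and $z\ge0$, $I(t)$ is the number infected, and $\tau$ is the first time at which nobody is infected or exposed. A policy is *optimal* if it minimises $C(x)$ over all policies for every $x$.

For $c_1=0$, the integral in (1) equals the integral over $[0,\infty)$. If one prefers to keep charging $c_1$ after extinction, it adds the same amount $c_1T$ to every policy over $[0,T]$, and removing that amount gives the case $c_1=0$. Thus (1) covers both readings of the infinite-horizon problem in [1].

## 1 Results

To compare intervention levels, a larger $u$ must stand for a stronger measure. Either of the two natural meanings will do:

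$$
h\text{ is non-increasing,}\quad\text{or}\quad z\text{ is non-decreasing.} \tag{A}
$$

The other function is arbitrary.

**Theorem 1.** *Consider the SI epidemic with cost (1).*

*(a) Under (A), there is an optimal stationary policy with*

$$
u^*(i+1)\le u^*(i),\qquad 1\le i<N. \tag{2}
$$

*(b) Suppose that $g_c(1,u)>0$ for all $u$. Then, with or without (A), every optimal stationary policy has $h(u^*(i))$ non-decreasing and $c_2z(u^*(i))$ non-increasing on $1\le i\le N$. In particular, every such policy satisfies (2) if $h$ is strictly decreasing or $c_2z$ is strictly increasing.*

This is the analytical result of [1, equation (2) and Section 2.4], with the treatment of ties made explicit. The action at $i=0$ has no effect and may be set equal to $u^*(1)$. Our account of the original statement and proof rests on the main text and Methods of [1]; we have not consulted its Supplementary Information.

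The next two results are additions. The proof of Theorem 1 does not use them.

### 1.1 A constant intervention does at least as well as negative feedback

**Theorem 2.** *In the SI epidemic with cost (1), let $\pi$ be a stationary policy for which $h(\pi(i))$ is non-increasing on $1\le i\le N$. Then there is a single constant policy that costs no more than $\pi$ from every initial state.*

This gives an exact form, for the SI model, to the comparison between feedback and constant control drawn in [1]. The constant policy need not be optimal among all policies. For example, take $N=\mu=2$, $\gamma=1$, $\mathcal U=\{0,1\}$, $h(u)=1-u$ and $g_c(i,u)=i+iu/2$. Recursion (3) below then forces $u^*(1)=1$ and $u^*(2)=0$.

### 1.2 Immunity and latency

**Theorem 3.** *Assume (A) and $c_1=0$ in (1). The SIR epidemic has an optimal stationary policy with*

$$
u^*(s,i+1)\le u^*(s,i)\quad\text{and}\quad u^*(s-1,i+1)\le u^*(s,i)
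$$

*whenever $i\ge1$ and the states concerned exist. In the SEIR epidemic it is optimal to use $u^*(s,e+i)$ in the state $(s,e,i)$.*

So (2) holds in both models, whether the susceptible count or the recovered count is held fixed. The theorem includes the costs used in Fig. 3 of [1]. We make no claim for these two models when a cost $c_1>0$ is charged only until extinction.

## 2 Methods

Sections 2.1–2.3 contain the whole proof of Theorem 1. Sections 2.4 and 2.5 prove Theorems 2 and 3.

> **Theory box 1**
>
> The number $d_i$ defined below turns out to be the least expected cost of bringing the SI epidemic from $i$ down to $i-1$. A new infection at level $i$ therefore costs $d_{i+1}$, and $w_i=b_id_{i+1}$ acts as a price on transmission per infected individual. We show that this price falls as $i$ rises, that the price alone determines the optimal actions, and that a lower price never calls for a stronger action.
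>
> Working per infected individual corresponds to a familiar change of time scale for epidemics [6]. The last step is the standard exchange argument of monotone optimisation [7].

### 2.1 A backward recursion

Put

$$
q(w,u)=c_3+c_2z(u)+w\,h(u),\qquad \phi(w)=\min_{u\in\mathcal U}q(w,u).
$$

The function $\phi$ is non-decreasing because $h\ge0$, and $\phi(0)\ge0$. Starting from $w_N=0$, define for $i=N,\dots,1$

$$
\gamma d_i=\frac{c_1}{i}+\phi(w_i),\qquad w_{i-1}=b_{i-1}d_i. \tag{3}
$$

All these numbers are non-negative, so $w_{N-1}\ge w_N$. For $1\le i<N$,

$$
w_i\ge w_{i+1}\ \Longrightarrow\ d_i\ge d_{i+1}\ \Longrightarrow\ w_{i-1}=b_{i-1}d_i\ge b_id_{i+1}=w_i.
$$

Hence

$$
w_1\ge w_2\ge\dots\ge w_N=0. \tag{4}
$$

Under the hypothesis of Theorem 1(b) we have $c_1+\phi(0)>0$, so every $d_i$ is positive. The inequalities in (4) are then strict, since $b_{i-1}>b_i$.

### 2.2 The recursion gives the optimal policies

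Let $J(i)=d_1+\dots+d_i$, with $J(0)=0$, and let $L^u$ be the generator of the epidemic under the action $u$. For $1\le i\le N$ we have $L^uJ(i)=i\,w_ih(u)-\gamma i\,d_i$. By (3),

$$
g_c(i,u)+L^uJ(i)=i\,[\,q(w_i,u)-\phi(w_i)\,]=:\rho(i,u)\ge0. \tag{5}
$$

Under every policy, $\tau<\infty$ almost surely. Indeed, before extinction, jumps occur at rate at least $\gamma$, and each is a recovery with conditional probability at least $\gamma/(\gamma+\mu\max h)$. A run of at most $N$ recoveries ends the epidemic.

Dynkin's formula states that, under any policy,

$$
\mathbb E_iJ(I(T\wedge\tau))=J(i)+\mathbb E_i\int_0^{T\wedge\tau}L^{u(t)}J(I(t))\,dt.
$$

Insert $L^uJ=\rho-g_c$, move the integral of $g_c$ to the left, and let $T\to\infty$. The term $\mathbb E_iJ(I(T\wedge\tau))$ tends to zero by bounded convergence, and both integrals converge monotonically. Therefore

$$
C(i)=J(i)+\mathbb E_i\int_0^\tau\rho(I(t),u(t))\,dt. \tag{6}
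$$

So no policy costs less than $J$. A stationary policy attains $J$ from every state exactly when $\rho(i,u(i))=0$ for all $i\ge1$, since the process spends a positive time in its initial state. That is, *a stationary policy is optimal if and only if its action at each $i\ge1$ minimises $q(w_i,\cdot)$.*

### 2.3 Comparing minimisers

Let $w>w'\ge0$, let $u$ minimise $q(w,\cdot)$, and let $v$ minimise $q(w',\cdot)$. The inequalities $q(w',v)\le q(w',u)$ and $q(w,u)\le q(w,v)$ read

$$
w'\,[h(v)-h(u)]\ \le\ c_2\,[z(u)-z(v)]\ \le\ w\,[h(v)-h(u)]. \tag{7}
$$

The outer terms give $h(v)\ge h(u)$, and then the first inequality gives $c_2z(v)\le c_2z(u)$. With the strict form of (4), this proves Theorem 1(b).

Now assume (A). If $v>u$, either alternative in (A) forces the first two terms of (7) to vanish, so $u$ also minimises $q(w',\cdot)$. Hence the *smallest* minimiser $\sigma(w)$ of $q(w,\cdot)$ is non-decreasing in $w\ge0$. The policy $u^*(i)=\sigma(w_i)$ is optimal by Section 2.2 and satisfies (2) by (4). This proves Theorem 1(a). ∎

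### 2.4 Replacing feedback by a constant

For a stationary policy $\pi$, define $d_i^\pi$ and $w_i^\pi$ by (3), with $q(w_i^\pi,\pi(i))$ in place of $\phi(w_i)$. The calculation of Section 2.2 shows that the cost of $\pi$ from $i$ is $d_1^\pi+\dots+d_i^\pi$.

The price $w_i^\pi$ depends only on the actions at states above $i$. Suppose we change $\pi(i)$ to an action with no larger value of $q(w_i^\pi,\cdot)$. By the recursion, $d_k^\pi$ is unchanged for $k>i$ and does not increase for $k\le i$. So the cost does not increase from any initial state.

Let $\pi$ be as in Theorem 2 and not constant. Divide $\{1,\dots,N\}$ into maximal intervals on which $\pi$ is constant. Let the last two be $\{l,\dots,m\}$, with action $u$, and $\{m+1,\dots,N\}$, with action $v$. Then $h(u)\ge h(v)$. The prices $w_i^v$ of the constant policy $v$ are non-increasing, by (4) applied with $\mathcal U=\{v\}$. Hence

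$$
\delta_i=q(w_i^v,u)-q(w_i^v,v)
$$

is non-increasing in $i$.

- If $\delta_m\ge0$, replace $u$ by $v$ at $m,m-1,\dots,l$, in that order.
- If $\delta_m<0$, replace $v$ by $u$ at $m+1,\dots,N$, in that order.

When the state $i$ is changed, all higher states use $v$, so its price is $w_i^v$. The sign of $\delta_i$ then shows that the change does not increase the cost. The resulting policy still satisfies the hypothesis of Theorem 2 and has fewer intervals. Repeating the procedure gives a constant policy. ∎

### 2.5 The SIR and SEIR epidemics

Let $c_1=0$ and $\psi=\phi/\gamma$. As a minimum of finitely many non-decreasing affine functions, $\psi$ is continuous, concave and non-decreasing on $\mathbb R$.

**Optimality.** Define $J$ and $w$ for all integers $s,i\ge0$ by $J(s,0)=0$, $w(0,i)=0$ and

$$
\begin{aligned}
J(s,i)&=J(s,i-1)+\psi(w(s,i)) &&(i\ge1),\\
w(s,i)&=a_s\,[J(s-1,i+1)-J(s,i)] &&(s\ge1).
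\end{aligned} \tag{8}
$$

These equations determine $J$ by induction on $s$ and then on $i$, because $x\mapsto x-\psi(a_s(y-x))$ is an increasing bijection of $\mathbb R$ for each $y$.

In the SIR model, (8) gives the analogue of (5),

$$
g_c+L^uJ=i\,[\,q(w,u)-\phi(w)\,],\qquad w=w(s,i).
$$

In the SEIR model, the function $J(s,e+i)$ satisfies the same identity with $w=w(s,e+i)$, since it does not change when an exposed individual becomes infected. This parallels the classical fact that latency does not affect the final size of an epidemic [8].

Both epidemics end after at most $3N$ jumps, so $\tau<\infty$ almost surely and (6) follows as before. It is therefore optimal to minimise $q(w,\cdot)$ at every state. By the monotonicity of $\sigma$ in Section 2.3, it remains to prove that

$$
w(s,i-1)\ \ge\ w(s,i)\ \ge\ w(s-1,i+1)\ \ge\ 0\qquad(s,i\ge1). \tag{9}
$$

**Monotonicity.** Taking differences in (8) gives, for $s,i\ge1$,

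$$
w(s,i)-w(s,i-1)=a_s\,[\,\psi(w(s-1,i+1))-\psi(w(s,i))\,].
$$

Thus $w(s,i)$ *lies between* $w(s,i-1)$ and $w(s-1,i+1)$. If it exceeded both, the left side would be positive and the right side would not. The case where it is below both is symmetric.

Let $K_s=\{x\ge0:x\le a_s\psi(x)\}$. By concavity, $K_s$ is an interval containing $0$. Also $K_{s-1}\subset K_s$. We prove by induction on $s$ that $w(s,\cdot)$ is non-increasing with values in $K_s$, obtaining (9) along the way. This holds for $s=0$.

Assume it for $s-1$, and put $x=w(s-1,1)\in K_s$. By (8), $w(s,0)=a_s\psi(x)\ge x$. As $\psi$ is non-decreasing, it follows that $w(s,0)\le a_s\psi(w(s,0))$, so $w(s,0)\in K_s$.

We have just shown that $w(s,i-1)\ge w(s-1,i)$ for $i=1$. Whenever this inequality holds, the induction hypothesis gives $w(s,i-1)\ge w(s-1,i+1)\ge0$. Since $w(s,i)$ lies between these two values, (9) holds at $i$, and it contains the inequality needed at $i+1$. So (9) holds for all $i\ge1$.

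In particular, $w(s,\cdot)$ is non-increasing with values in $[0,w(s,0)]\subset K_s$. This completes the induction and proves Theorem 3. ∎
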